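\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\setlist[enumerate,1]{label=(\alph*),itemsep=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\tf}{\widetilde f}
\newcommand{\vw}{\bm{w}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vg}{\bm{g}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vq}{\bm{q}}
\newcommand{\vd}{\bm{\delta}}
\newcommand{\mW}{\bm{W}}
\newcommand{\bvw}{\overline{\bm{w}}}
\newcommand{\bw}{\overline{w}}
\newcommand{\tvw}{\widetilde{\bm{w}}}
\newcommand{\eps}{\varepsilon}
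\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Incremental Learning of Orthogonal Multi-Index Models:\\ A Short Proof with Three Competing Masses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Xu, Du and Fazel showed that a two-layer network of polynomial width, trained from standard initialization on polynomially many samples, learns an orthogonal multi-index target in the order of its Hermite expansion. We give a much shorter proof of their theorem, with the same activations, range of parameters, width, sample size, accuracy and running time. We compare the network with a reference flow that has all the symmetries of the target and is generated by typical neurons only. One Hessian bound and a reflection reduce this flow to a Lotka--Volterra system for three scalar masses. The rare neurons that find the target directions are test particles, each governed by a scalar Riccati equation. One stability inequality then transfers everything to finite width and finite samples. As in the original, the step size of large neurons is raised during one short interval, and the optional last phase for the absolute value activation uses a known local gradient bound.
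\end{abstract}

\section{Introduction}

A basic test for a theory of feature learning is whether it can follow a network from random initialization until the hidden directions of a low-dimensional target are found. A standard example is
\[
 f_*(\vx)=\sum_{j=1}^r\sigma(\vw_j^*\cdot\vx),\qquad \vx\sim N(0,I_d),
\]
with orthonormal $\vw_j^*$. Gradient methods tend to learn low-dimensional targets in stages \cite{ABM23,RNWL25}. This is easiest to prove when the initialization is so small that neurons do not feel each other. Zhou, Xu, Du and Fazel \cite{ZXDF26} proved it at the standard scale, where neurons interact from the start.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}; \cite{ZXDF26}]
With suitable weight decay and step sizes, gradient flow from standard initialization learns $f_*$ with polynomial width and sample size. The loss drops three times: for the mean, for the second Hermite order, and for all higher orders.
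\end{theorem}

Their proof has separate induction hypotheses, gradient expansions and Jacobian estimates for the different stages of training. We show that a single description covers the whole trajectory. We use none of the lemmas of \cite{ZXDF26}.

\subsection{Related works, main obstacles and our contributions}

\paragraph{A reference flow with more symmetry.}
The reference network in \cite{ZXDF26} is obtained by symmetrizing the sampled neurons under sign flips and permutations of the irrelevant coordinates. The $r$ target coordinates are then only approximately balanced, and the balance has to be maintained through every stage. We use a mean-field flow that is also invariant under permutations of the target coordinates, so balance is an identity. That mean-field flows inherit symmetries is well known \cite{HC22}. An objection raised in \cite{ZXDF26} is that an infinite population contains particles that align faster than any sampled neuron. We avoid them by truncating the initial law, an idea of Li, Ma and Zhang \cite{LMZ20}. We truncate \emph{below} the level of the best sampled neurons, so no particle of the truncated population aligns at all.

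\paragraph{Multiplicative dynamics without expansions.}
Both \cite{LMZ20} and \cite{ZXDF26} use sign symmetry to show that each coordinate of a neuron moves at a speed proportional to itself. They estimate the factor by expanding moments of every order. We use instead that a function which is even in $w_j$ and has Hessian of norm at most $M$ has $j$th derivative at most $M|w_j|$. For the interaction of all orders $\ge4$, one fourth moment bounds this Hessian.

\paragraph{One stability inequality.}
Coupling with a time-dependent Gr\"onwall rate, and discarding the interaction term because of its sign, are known devices \cite{MHD23,GWB25}, also used in \cite{ZXDF26}. We observe that one rate serves all neurons. The period during which any neuron is substantially aligned lasts only $o(\log d)$, so the worst-case constant rate costs just $d^{o(1)}$ there. No Jacobian estimate adapted to aligned neurons is needed.

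\paragraph{Comparison with related works.}
The theorem, the division into stages, the Lotka--Volterra picture and the idea of briefly accelerating large neurons are due to \cite{ZXDF26}, which contains the only earlier proof we know. The escape of the best initialized neurons by tensor power dynamics appears in \cite{LMZ20} for $r=d$. The general uniform-in-time coupling bound of \cite{GB26} is exponential in the time integral of the square root of the loss, which is far larger than $\log d$ here. Besides standard concentration inequalities \cite{LM00,Ver18}, we quote two results. One is a textbook maximal inequality \cite{vdV98}. The other is the local gradient bound of \cite{ZGJ21}, which enters, as in \cite{ZXDF26}, only after the loss is below $e^{-\log^2r}$.

\section{Preliminaries and problem setup}\label{sec:setup}

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm, $\bvw=\vw/|\vw|$, and $\vw_{\le r},\vw_{>r}$ for the two blocks of coordinates. The norm and inner product of $L^2(N(0,I_d))$ are $\|\cdot\|$ and $\ip{\cdot}{\cdot}$. The letter $C$ and the symbols $O,\Omega,\lesssim,\asymp$ refer to constants depending only on $\sigma$ and on the fixed parameters $\eta,c,\kappa$ of Theorem~\ref{thm:main}. Limits are taken as $d\to\infty$, uniformly over times and neurons.

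\paragraph{Setup.}
After a rotation, $\vw_j^*=\ve_j$. Put
\[
 \phi_{\vw}(\vx)=|\vw|^2\sigma(\bvw\cdot\vx),\qquad
 f_*=\sum_{j\le r}\phi_{\ve_j},\qquad
 f_{\mW}=\frac1m\sum_{i\le m}\phi_{\vw_i}.
\]
The \emph{mass} of a set $S$ of neurons is $\frac1m\sum_{i\in S}|\vw_i|^2$. The following is implied by Assumption~1 of \cite{ZXDF26}.

\begin{assumption}[Activation]\label{as:act}
Either $\sigma(z)=|z|$, or $\sigma$ is smooth and even with $\sigma(0)=0$ and with $\sigma',\sigma''$ bounded. Its coefficients $\widehat\sigma_k$ in the orthonormal Hermite basis satisfy $\widehat\sigma_0\widehat\sigma_2\widehat\sigma_4\neq0$.
\end{assumption}

The population loss is $\cL=\frac12\|f_{\mW}-f_*\|^2$, and $\hL$ is its empirical version on $n$ independent Gaussian inputs. Training follows
\begin{equation}\label{eq:flow}
 \dot\vw_i=-\lambda_t\vw_i-m\gamma_{t,i}\nabla_{\vw_i}\hL(\mW),\qquad
 \vw_i(0)=\vg_i/\sqrt d,\quad \vg_i\overset{\rm iid}{\sim}N(0,I_d).
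\end{equation}
For $\sigma=|\cdot|$ we read this as a differential inclusion with $\sigma'(0)\in[-1,1]$. Our bounds hold for every absolutely continuous solution.

\paragraph{Hermite decomposition.}
Let $c_k=\widehat\sigma_k^2$, which vanishes for odd $k$. Let $Q(z)=\sum_{k\ge4}c_kz^k$ and $c_{\ge4}=Q(1)$. For a unit vector $\vu$, Hermite orthogonality gives (see \cite{GLM18})
\begin{equation}\label{eq:kernel}
 \ip{\phi_{\vu}}{\phi_{\vw}}=c_0|\vw|^2+c_2(\vu\cdot\vw)^2+\psi_{\vu}(\vw),\qquad
 \psi_{\vu}(\vw):=|\vw|^2Q(\vu\cdot\bvw).
\end{equation}
The target energies are $E_0=\frac12c_0r^2$ and $E_k=\frac12c_kr$ for $k\ge1$. Their partial sums are $E_{\le k}$ and $E_{\ge k}$. The next two lemmas are proved in Appendix~\ref{app:omitted}.

\begin{lemma}[One neuron]\label{lem:neuron}
Let $\vu,\vv$ be unit vectors.
\begin{enumerate}
\item $\|\vv\cdot\nabla\phi_{\vw}\|\lesssim|\vw|$ and
$\|\phi_{\vw'}-\phi_{\vw}-(\vw'-\vw)\cdot\nabla\phi_{\vw}\|\lesssim(|\vw|+|\vw'|)^{1/2}|\vw'-\vw|^{3/2}$, with gradients taken in $\vw$.
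\item $\psi_{\vu}$ is $C^2$ away from $0$, and $|\vv^\top\nabla^2\psi_{\vu}(\vw)\vv|\lesssim z^2\bigl(z^2+(\vu\cdot\vv)^2\bigr)$ for $z=\vu\cdot\bvw$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Finite samples]\label{lem:samples}
If $n\ge d^{3+c}$ and $r\le\log^3d$, then with probability $1-O(r^{-2})$, for all $\mW$ and $i$,
\[
 m|\nabla_{\vw_i}\hL-\nabla_{\vw_i}\cL|\lesssim\Bigl(r+\frac1m\sum_k|\vw_k|^2\Bigr)\sqrt{\frac{d\log d}{n}}\;|\vw_i|.
\]
\end{lemma}

\section{Main Results}\label{sec:main}

\begin{theorem}[Main result; Theorem 3.1 of \cite{ZXDF26}]\label{thm:main}
Let Assumption~\ref{as:act} hold, and fix $\eta\in(0,1)$, $c\in(0,1]$ and $\kappa\ge3$. Suppose that $d$ is large and
\[
 \log^2d<r/\log^2r<r\log^2r<\log^3d,\qquad d^3\le m\le d^\kappa,\qquad n\ge d^{3+c}.
\]
There is a choice of $\lambda_t$ and $\gamma_{t,i}$ such that, with probability at least $1-1/r$, the loss $\cL_t$ along \eqref{eq:flow} satisfies the following, where $\delta_\tau=1/\sqrt{\log d}$.
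\begin{center}\small\upshape
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l|l}
\hline
Order & Time & Loss before & Loss after\\ \hline
$0$ & $\tau_0\asymp(\log r)/r$ & $\cL_t\ge(1-\eta)E_{\ge0}$ & $\cL_{\tau_0}\le\eta E_0+(1+\eta)E_{\ge2}$\\
 & & on $[0,\delta_\tau\tau_0]$ & \\ \hline
$2$ & $\tau_2\asymp\log d$ & $\cL_t\ge\eta E_0+(1-\eta)E_{\ge2}$ & $\cL_{\tau_2}\le\eta E_{\le2}+(1+\eta)E_{\ge4}$\\
 & & on $[\tau_0,(1-\delta_\tau)\tau_2]$ & \\ \hline
$\ge4$ & $\tau_4\sim r/(16c_4\log m)$ & $\cL_t\ge\eta E_{\le2}+(1-\eta)E_{\ge4}$ & $\cL_{\tau_4}\le e^{-\log^2r}$\\
 & & on $[\tau_2,(1-\delta_\tau)\tau_4]$ & \\ \hline
\end{tabular}
\end{center}
In particular, every error $\eps>e^{-\log^2r}$ is reached in time $O(r/\log m)$. If $\sigma=|\cdot|$, $0<\eps\le1$ and $n\ge d^{3+c}+Cdr^4\eps^{-2}\log d$, the same dynamics reaches $\cL\le\eps$ in time $O(r/\eps)$.
\end{theorem}

Throughout, put $\theta=\sqrt\eta$, $\ell=\log m$, $T_*=r/(16c_4\ell)$ and $\omega=\sqrt{r/\ell}$. The hypotheses give
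\begin{equation}\label{eq:scales}
 \ell\asymp\log d,\qquad r=d^{o(1)},\qquad \log^3r\ll\sqrt\ell\ll\omega\le\frac{\ell}{\log r},\qquad T_*\asymp\omega^2 .
\end{equation}
Section~\ref{sec:sym} defines the reference flow and the schedule, Section~\ref{sec:dyn} describes that flow, and Section~\ref{sec:coupling} compares it with \eqref{eq:flow}. The appendices contain complete proofs. The theorem is assembled in Appendix~\ref{app:main}.

\section{Symmetry in Dynamics}\label{sec:sym}

\paragraph{Typical and exceptional neurons.}
Call a coordinate $j\le r$ of $\vg\in\R^d$ \emph{large} if $g_j^2>3\ell/2$, and \emph{small} otherwise. Call $\vg$ \emph{admissible} if it has at most one large coordinate and
\[
 \bigl||\vg_{\le r}|^2-r\bigr|\le\frac{3r}{\omega},\qquad \frac d2\le|\vg_{>r}|^2\le2d,\qquad
 \sum_{j\le r}g_j^4\le16r,\qquad \max_{j\le r}g_j^2\le2\ell+6\log r .
\]
An admissible $\vg$ is \emph{typical} if it has no large coordinate. It is a \emph{leader for $j$} if $g_j^2\ge2\ell-2\log r$.

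\begin{lemma}[Initialization]\label{lem:init}
With probability $1-O(r^{-2})$, all $\vg_i$ are admissible, at most $\sqrt m$ of them are not typical, and every $j\le r$ has a leader among them.
\end{lemma}

\paragraph{The reference flow.}
Let $\tE$ denote expectation over a standard Gaussian $\vg$ conditioned to be typical. Define a function $\tf_t$, a potential $\Psi_t$ and trajectories $\vw_t=\vw_t(\vg)$ by
\begin{equation}\label{eq:ref}
 \tf_t=a(t)f_*+\tE\phi_{\vw_t},\qquad
 \Psi_t(\vw)=\ip{f_*-\tf_t}{\phi_{\vw}}-\frac{\lambda_t}2|\vw|^2,\qquad
 \dot\vw_t=\nabla\Psi_t(\vw_t),\quad \vw_0=\frac{\vg}{\sqrt d}.
\end{equation}
Trajectories are defined for every admissible $\vg$, but only typical ones contribute to $\tf_t$. The scalar $a$ stands for the mass on each target axis. It is zero before a time $t_\gamma$ specified below. We set $a(t_\gamma)=1/r$, and $\dot a=4a\Psi_t(\ve_1)$ afterwards. The masses of the typical population inside and outside the target subspace, and the total mass, each divided by $r$, are
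\[
 b=\tfrac1r\tE|(\vw_t)_{\le r}|^2,\qquad \beta=\tfrac1r\tE|(\vw_t)_{>r}|^2,\qquad s=a+b+\beta .
\]

\paragraph{Choice of parameters.}
Let $t_2$ be the first time at which $b=\beta$, and put
\[
 t_4=t_2+T_*,\qquad t_\gamma=t_4+\omega\sqrt{\log r},\qquad t_\lambda=t_\gamma+\log^3r,
\]
\[
 \tau_0=\frac{2\log r}{c_0(1-\theta)r},\qquad\tau_2=t_2+2\log r,\qquad\tau_4=t_\lambda+1 .
\]
These times are deterministic. The weight decay $\lambda_t$ equals $2\theta c_0r$ before $t_2$, equals $2\theta(c_0r+c_2)$ on $[t_2,t_\lambda)$, and is zero afterwards.

At time $t_\gamma$, call a neuron of \eqref{eq:flow} \emph{heavy} if $|\vw_i|\ge e^\omega$. Link two heavy neurons if $|\bvw_i\cdot\bvw_k|>1/2$, and call the connected components \emph{groups}. From $t_\gamma$ on, each group uses $\gamma_{t,i}=m$ until its mass first reaches $1/r$, and never beyond $t_+:=t_\gamma+1/m$. In all other cases $\gamma_{t,i}=1$. This rule does not use the target directions.

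The theorem leaves the schedule free, and ours has the same form as that of \cite{ZXDF26}: weight decay of order $r$ that is switched off at the end, and one short interval with step size $m$ for large neurons. Apart from thresholds and switching times, there are two differences. Each group stops on reaching mass $1/r$, whereas \cite{ZXDF26} let the accelerated masses equilibrate at that order. Also, $\lambda_t$ changes by a factor $1+O(1/r)$ at $t_2$, which serves only to make the same $\eta$ appear in all rows of the table.

\paragraph{Consequences of symmetry.}
Define
\[
 h=2c_0r(1-s)-\lambda_t,\qquad A=h+2c_2(1-a-b),\qquad B=h-\frac{2c_2r\beta}{d-r},\qquad
 M=\sup_{|\vv|=1}\tE|\vw_t|^2(\vv\cdot\bvw_t)^4 .
\]
Here $A$ and $B$ are the growth rates that weight decay and the orders $0$ and $2$ produce inside and outside the target subspace. The moment $M$ controls the rest of the interaction. For the higher orders of the target we need
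\[
 \chi(x)=\sum_{k\ge4}kc_kx^{k/2-1}=4c_4x+O(x^2),\qquad
 N(\vw)=\sum_{j\le r}\sum_{k\ge4}(k-2)c_k\bw_j^k,\qquad p(\vw)=\max_{j\le r}\bw_j^2 .
\]
Since $\sum_kkc_k=\E\sigma'(x_1)^2<\infty$, we have $0\le N\lesssim\sum_{j\le r}\bw_j^4\le p$.

\begin{lemma}[The reference field]\label{lem:field}
The flow \eqref{eq:ref} exists for all time. The law of $\vw_t$ under $\tE$ is invariant under signed permutations of the first $r$ coordinates and orthogonal maps of the others. For $t\ge t_\gamma$, every constant multiple of $\sqrt{a(t)}\,\ve_j$, $j\le r$, solves $\dot\vw=\nabla\Psi_t(\vw)$. As long as $s\le2$:
\begin{enumerate}
\item $\partial_j\Psi_t=w_j[A+(1-a)(\chi(\bw_j^2)-N)+O(M)]$ for $j\le r$, and $\partial_j\Psi_t=w_j[B-(1-a)N+O(M)]$ for $j>r$.
\item $\nabla^2\Psi_t=\operatorname{diag}(AI_r,BI_{d-r})+O(p+M)=hI+O(1)$ in operator norm.
\item The logarithmic derivatives of $|\vw_t|^2$, $b+\beta$, $s$ and (after $t_\gamma$) $a$ are all $2h+O(1)$.
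\end{enumerate}
\end{lemma}

\section{Training dynamics of the reference flow}\label{sec:dyn}

\subsection{One competitive ODE}

The zeroth order acts at a rate of order $r$ and pins the total mass.

\begin{lemma}[Total mass]\label{lem:mass}
We have $s\le2$ at all times. On $[0,t_\lambda]$ we have $1/r\asymp s(0)\le s\le1-\theta/2$. Moreover, $s=1-\theta+O(1/r)$ on $[\tau_0,t_\lambda]$, and $s\asymp1$ afterwards.
\end{lemma}

Typical neurons stay spread over the coordinates. Hence $M$ is small and the three masses obey an almost closed system.

\begin{lemma}[Three competing masses]\label{lem:lv}
On $[0,t_\lambda]$ we have $M\lesssim1/r$ and
\begin{equation}\label{eq:lv}
\begin{aligned}
 \dot\beta&=2\beta\,[\,h+O(1/r)\,],\\
 \dot b&=2b\,[\,h+2c_2(1-a-b)+O(1/r)\,],\\
 \dot a&=2a\,[\,h+2c_2(1-a-b)+2c_{\ge4}(1-a)+O(1/r)\,]\qquad(t>t_\gamma).
\end{aligned}
\end{equation}
Consequently $\ddt\log(b/\beta)\asymp1$, $t_2\asymp\log d$ and $\tau_4\sim T_*$. On $[0,t_\gamma]$ we have $1/d\lesssim b\le1$.
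\end{lemma}

\subsection{Training dynamics in stages}

\paragraph{The three loss drops.}
Weight decay keeps $1-a-b\ge\theta/2$. So in \eqref{eq:lv} the mass $b$ displaces $\beta$ at a constant rate, and $a$, once present, displaces both.

\begin{lemma}[Reference loss]\label{lem:loss}
The loss $\tL_t=\frac12\|\tf_t-f_*\|^2$ satisfies $\tL_{\tau_4}\le e^{-\Omega(\log^3r)}$ and
\[
 \tL_t=\begin{cases}
 (1-o(1))E_{\ge0},&0\le t\le\delta_\tau\tau_0,\\
 \eta E_0+E_{\ge2}+o(r),&\tau_0\le t\le t_2-\log r,\\
 \eta E_{\le2}+E_{\ge4}+o(r),&\tau_2\le t<t_\gamma .
 \end{cases}
\]
\end{lemma}

\paragraph{Finding the target directions.}
It remains to justify inserting mass on the axes at time $t_\gamma$. After $t_2$, the alignment of a neuron with a large coordinate roughly obeys $\dot p=8c_4p^2$. Leaders start from $p\approx2\ell/r$, so they escape near $t_4$, and no admissible neuron escapes much earlier.

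\begin{lemma}[Escape]\label{lem:escape}
Every admissible trajectory has the following properties.
\begin{enumerate}
\item $p(\vw_t)\lesssim1/\omega$ for $t\le t_4-C\omega$.
\item $d^{-o(1)}\le|\vw_t|\le d^{o(1)}$ for $t\le\tau_4$.
\item $\vw_{t_\gamma}$ is within $O(\sqrt r)$ of an axis $\R\ve_j$ with $j\le r$. If $\vg$ is typical, then $|\vw_{t_\gamma}|\lesssim\sqrt r$.
\item If $\vg$ is a leader for $j$, then $\log|\ve_j\cdot\vw_{t_\gamma}|\gtrsim\omega\sqrt{\log r}$.
\end{enumerate}
\end{lemma}

\section{Coupling the reference flow and the finite-width network}\label{sec:coupling}

Finite width and finite samples perturb the dynamics by at most $\zeta:=d^{-1-c/3}$. Before $t_\gamma$, a perturbation is amplified by at most $d^{1/2+o(1)}$, essentially because $b$ grows from $1/d$ to a constant. We pay this factor once for the average neuron and once more for the worst neuron, which leaves $d^{-c/3+o(1)}$. The large step size then puts mass $1/r$ within $e^{-\Omega(\omega)}$ of each axis. The remaining time $O(\log^3r)$ is too short for this error to matter.

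\begin{lemma}[Finite-width coupling]\label{lem:coupling}
With probability $1-O(r^{-2})$, there are exactly $r$ groups, and
\[
 \|f_{\mW(t)}-\tf_t\|\le d^{-1/2}\quad(0\le t<t_\gamma),\qquad
 \|f_{\mW(t)}-\tf_t\|\le e^{-\omega/5}\quad(t_+\le t\le\tau_4).
\]
On the second interval each group has mass $a(t)+o(1)$.
\end{lemma}

The Hermite components of orders $0$ and $2$ determine the masses inside and outside the target subspace. So the finite network also undergoes the two transfers of mass described by \eqref{eq:lv}.

\section{Conclusion}

With the full symmetry of the target built into the reference flow, incremental learning reduces to three competing masses and one Riccati equation for the exceptional neurons. We have not removed the step-size modification, a question posed in \cite{ZXDF26}. In our proof all directions are found before the modification starts. Its role is to give them equal masses, which keeps the reference flow permutation invariant during the last competition.

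\appendix

\section{Omitted proofs in Sections~\ref{sec:setup}, \ref{sec:main} and~\ref{sec:sym}}\label{app:omitted}

\subsection{Omitted proofs in Section~\ref{sec:setup}}

\begin{proof}[Proof of Lemma~\ref{lem:neuron}]
(a) We have $\vv\cdot\nabla\phi_{\vw}=|\vw|D_{\bvw,\vv}$, where
\[
 D_{\vu,\vv}(\vx)=2(\vu\cdot\vv)\sigma(\vu\cdot\vx)+\sigma'(\vu\cdot\vx)\,(\vv-(\vu\cdot\vv)\vu)\cdot\vx .
\]
Thus $\|D_{\vu,\vv}\|\lesssim1$. Also $\|D_{\vu,\vv}-D_{\vu',\vv}\|\lesssim|\vu-\vu'|^{1/2}$. This is immediate if $\sigma''$ is bounded. For $\sigma=|\cdot|$, the two values of $\sigma'$ differ on a double wedge of angle $O(|\vu-\vu'|)$, over which the square of a unit linear form has Gaussian integral $O(|\vu-\vu'|)$. Since $|\bvw-\bvw'|\le2|\vw-\vw'|/|\vw|$, we get
$\|\vv\cdot(\nabla\phi_{\vw}-\nabla\phi_{\vw'})\|\lesssim(|\vw|+|\vw'|)^{1/2}|\vw-\vw'|^{1/2}$. Integrate along the segment.

(b) With $\vq=\vu-z\bvw$, direct differentiation gives
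\[
 \nabla\psi_{\vu}=(2Q-zQ')\vw+|\vw|Q'\vu,\qquad
 \nabla^2\psi_{\vu}=(2Q-zQ')I+zQ'\bvw\bvw^\top+Q'(\bvw\vq^\top+\vq\bvw^\top)+Q''\vq\vq^\top .
\]
We have $\sum kc_k<\infty$, $|\vq|^2=1-z^2$, and $kz^{k-4}(1-z^2)\lesssim1$ for even $k\ge4$. So the series for the Hessian converges uniformly, and $Q\lesssim z^4$, $|Q'|\lesssim|z|^3$, $Q''|\vq|^2\lesssim z^2$. For $|z|>1/2$ all terms are $O(1)=O(z^4)$. For $|z|\le1/2$ use $Q''\lesssim z^2$ and $|\vq\cdot\vv|\le|z|+|\vu\cdot\vv|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:samples}]
Write $P$ and $P_n$ for the Gaussian and empirical averages. Let $\mathcal F$ consist of the functions $F=\phi_{\vq}D_{\vu,\vv}$ with unit $\vq,\vu,\vv$, allowing any values of $\sigma'(0)$ in $[-1,1]$ if $\sigma=|\cdot|$. By homogeneity it suffices to show $\sup_{\mathcal F}|(P_n-P)F|\lesssim\sqrt{d\log d/n}$.

If the parameters of $F$ and $F'$ are within $\epsilon\le1$, then
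\[
 |F-F'|\lesssim\epsilon(1+|\vx|)^3+|\vx|^2\mathbf 1\{|\vu'\cdot\vx|\le\epsilon|\vx|\}.
\]
The right side has norm $O(d^2\sqrt\epsilon)$. Hence the $L^2$ bracketing numbers satisfy $\log N_{[\,]}(\epsilon)\lesssim d\log(d/\epsilon)$. Each $F$ is a product of two $O(1)$-sub-Gaussian variables. Bernstein's inequality and a union bound therefore give the claim on a $d^{-6}$-net of parameters, with probability $1-e^{-d}$.

For the differences between $F$ and the nearest net element we use \cite[Lemma~19.34]{vdV98}. It states that for a class $\mathcal G$ with envelope $G_*$, all of whose members have $\|G\|<\delta$,
\[
 \sqrt n\,\E^*\sup_{\mathcal G}|(P_n-P)G|\lesssim\int_0^\delta\!\sqrt{\log N_{[\,]}(\epsilon,\mathcal G)}\,\mathrm d\epsilon+\sqrt n\,P\bigl[G_*\mathbf 1\{G_*>K\}\bigr],\quad
 K=\frac{\delta\sqrt n}{\sqrt{1\vee\log N_{[\,]}(\delta,\mathcal G)}} .
\]
The differences have norm $O(1/d)$, envelope $C|\vx|^2$ and the same entropy bound. Take $\delta=r^{-2}$. Then $K\ge n^{1/3}\ge d^{1+c/3}$, so the last term is $o(1)$. The integral is $O(r^{-2}\sqrt{d\log d})$. Markov's inequality finishes the proof.
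\end{proof}

\subsection{Omitted proof in Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The events of Lemmas~\ref{lem:samples} and~\ref{lem:coupling} hold together with probability $1-O(r^{-2})\ge1-1/r$. On them, $\cL_t=\tL_t+o(1)$ for $t<t_\gamma$, because $\|\tf_t-f_*\|\lesssim r$. Lemma~\ref{lem:lv} gives the sizes of $\tau_2$ and $\tau_4$. By \eqref{eq:scales}, $\delta_\tau\tau_2\gg\log r$ and $\delta_\tau\tau_4\gg\log^3r$. Thus $(1-\delta_\tau)\tau_2\le t_2-\log r$ and $(1-\delta_\tau)\tau_4<t_\gamma$. Since $\eta E_{\ge2}\ge\eta E_{\ge4}\asymp r$, Lemma~\ref{lem:loss} gives the first five inequalities of the table. The sixth follows from
\[
 \cL_{\tau_4}\le2\tL_{\tau_4}+e^{-2\omega/5}\le e^{-\Omega(\log^3r)} .
\]
The statement for $\sigma=|\cdot|$ is proved in Appendix~\ref{app:local}.
\end{proof}

\subsection{Omitted proof in Section~\ref{sec:sym}}

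\begin{proof}[Proof of Lemma~\ref{lem:field}]
By Lemma~\ref{lem:neuron}, between switching times \eqref{eq:ref} is a locally Lipschitz ODE for $a$ and the map $\vg\mapsto\vw_t(\vg)$, in the supremum norm. The kernel \eqref{eq:kernel} is nonnegative, so $\Psi_t\le Cr$ on the unit sphere. Since $\ddt\log|\vw_t|^2=4\Psi_t(\bvw_t)$ and $\dot a=4a\Psi_t(\ve_1)$, nothing blows up. The target and the initial law have the stated symmetries, and uniqueness preserves them. In particular $\nabla\Psi_t(\ve_j)=2\Psi_t(\ve_1)\ve_j$, which gives the claim about $\sqrt a\,\ve_j$.

By symmetry $\tE\vw_t\vw_t^\top=\operatorname{diag}(bI_r,\frac{r\beta}{d-r}I_{d-r})$. This matrix has norm at most $2$, so $M\le2$. Now \eqref{eq:kernel} gives
\[
 \Psi_t(\vw)=\frac A2|\vw_{\le r}|^2+\frac B2|\vw_{>r}|^2+(1-a)H_*(\vw)-H(\vw),\qquad
 H_*=\sum_{j\le r}\psi_{\ve_j},\quad H=\tE|\vw_t|^2\psi_{\bvw_t}.
\]
By Lemma~\ref{lem:neuron}(b), $\nabla^2H_*=O(p)$ and $\nabla^2H=O(M)$. This proves (b), and (c) follows by homogeneity. For (a), the gradient formula for $\psi_{\vu}$ gives $\partial_jH_*=w_j[\chi(\bw_j^2)\mathbf 1_{j\le r}-N]$. The function $H$ is even in $w_j$, so $\partial_jH$ vanishes on $\{w_j=0\}$. The Hessian bound then gives $|\partial_jH|\lesssim M|w_j|$.
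\end{proof}

\section{Initialization}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
We have $\Pr(|\chi^2_k-k|>2\sqrt{kx}+2x)\le2e^{-x}$ \cite{LM00}. With $x=2\ell$, the two norm conditions fail for a given neuron with probability $O(m^{-2})$. The function $(\sum_{j\le r}g_j^4)^{1/4}$ is $1$-Lipschitz with mean at most $(3r)^{1/4}$. So it exceeds $2r^{1/4}$ with probability $e^{-\Omega(\sqrt r)}\le m^{-2}$.

Next use $x^{-1/2}e^{-x/2}\lesssim\Pr(g_j^2>x)\le e^{-x/2}$ for $x\ge1$. Some neuron violates the bound on the maximum with probability at most $r^{-2}$. Some neuron has two large coordinates with probability at most $r^2m^{-1/2}$. The expected number of neurons with a large coordinate is at most $rm^{1/4}$, and Markov's inequality applies. Finally, the probability that for some $j\le r$ no neuron has $g_j^2\ge2\ell-2\log r$ is at most $re^{-\Omega(r/\sqrt\ell)}$.
\end{proof}

\section{Dynamics of the three masses}

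We use one fact about the logistic equation. Suppose that $x>0$ and $\dot x=kx(x_*+O(\epsilon)-x)$ on $[t',t]$, with $k>0$, $x_*\asymp1$ and $\epsilon=o(1)$. Then $1/x$ solves a linear equation, which gives
\begin{equation}\label{eq:logistic}
 \frac1{x(t)}=\frac1{x_*}+O(\epsilon)+O\Bigl(1+\frac1{x(t')}\Bigr)e^{-kx_*(t-t')/2}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
Admissibility gives $b(0)\asymp1/d$ and $\beta(0)\asymp1/r$. While $s\le2$ and $t<t_\lambda$, Lemma~\ref{lem:field}(c) gives
\[
 \dot s=4c_0rs\,(1-\theta+O(1/r)-s),
\]
apart from a jump of $1/r$ at $t_\gamma$. After $t_\lambda$ the same holds with $\theta$ replaced by $0$. All claims follow from the sign of the right side and from \eqref{eq:logistic}, whose last term is $O(r^{-3})$ for $t'=0$ and $t\ge\tau_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lv}]
Work on the maximal interval $[0,t^*]$ with $t^*\le\min(1.1T_*,t_\lambda)$ on which $\int_0^tM\le\ell^{-1/2}$. There $0\le a\le1$. Along an admissible trajectory, remove the growth common to all target coordinates by writing
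\[
 w_j^2=\frac{\nu}{d}\,e^{2\int_0^tA}\,y_j\quad(j\le r),\qquad \nu=e^{-2\int_0^t(1-a)N}\le1 .
\]
Put $Y=\sum_{j\le r}y_j$ and $\rho=|\vw_{\le r}|^2/|\vw|^2$. By Lemma~\ref{lem:field}(a), $|\vw_{>r}|^2\asymp\nu e^{2\int_0^tB}$ and
\begin{equation}\label{eq:y}
 \dot y_j=2y_j\bigl[(1-a)\chi(\bw_j^2)+O(M)\bigr],\qquad \bw_j^2=\rho y_j/Y,\qquad y_j(0)=g_j^2 .
\end{equation}

\emph{Small coordinates stay small.}
As $\chi\ge0$, we have $y_j\ge(1-o(1))g_j^2$, and so $Y\ge(1-o(1))r$. While $y_j\le10\ell$, it follows that $\dot y_j\le(8c_4+o(1))y_j^2/r+CMy_j$. A small coordinate has $8c_4g_j^2t/r\le0.825$. Solving the inequality gives
\begin{equation}\label{eq:small}
 y_j\le\frac{(1+o(1))g_j^2}{1-0.825-o(1)}\le6g_j^2\le9\ell\quad(j\text{ small}),\qquad\text{hence}\qquad
 \sum_{j\text{ small}}y_j^2\lesssim r,\quad\sum_{j\text{ small}}\bw_j^4\lesssim\frac1r .
\end{equation}

\emph{The fourth moment.}
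For a unit $\vv$, the average of $(\vv\cdot\bvw)^4$ over sign flips of $\vw$ is at most $3(\sum_jv_j^2\bw_j^2)^2\le3\sum_jv_j^2\bw_j^4$. Therefore
\[
 M\le3\max_j\tE|\vw|^2\bw_j^4\lesssim r^{-2}\,\tE|\vw|^2\lesssim1/r .
\]
The middle step uses permutation symmetry and \eqref{eq:small} for $j\le r$, and rotation symmetry for $j>r$. Thus $\int_0^{t^*}M\lesssim1/\ell$, and by continuity $t^*=\min(1.1T_*,t_\lambda)$.

\emph{The system.}
For typical $\vg$, \eqref{eq:small} gives $N\lesssim1/r$ and $\sum_{j\le r}(y_j/Y)\chi(\bw_j^2)\lesssim1/r$. So $|\vw_{\le r}|^2$ and $|\vw_{>r}|^2$ have logarithmic derivatives $2A+O(1/r)$ and $2B+O(1/r)$. Averaging gives the first two lines of \eqref{eq:lv}. The third is Lemma~\ref{lem:field}(a) at $\vw=\ve_1$.

Since $1-a-b\ge\theta/2$, the quantity $\log(b/\beta)$ increases at a rate $\asymp1$ from $\log(r/d)+O(1)$. Hence $t_2\asymp\log d$. By \eqref{eq:scales}, $\tau_4\sim T_*$, so $t^*=t_\lambda$. Before $t_\gamma$, both $b+\beta$ and $b/\beta$ are at least their initial values, so $b\ge b(0)$.
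\end{proof}

Integrating the first two lines of \eqref{eq:lv} shows $b\asymp d^{-1}e^{2\int_0^t A}$ and $r\beta\asymp e^{2\int_0^t B}$. Thus every admissible trajectory satisfies, for $t\le t_\lambda$,
\begin{equation}\label{eq:sizes}
 w_j^2\asymp\nu b\,y_j\quad(j\le r),\qquad|\vw_{>r}|^2\asymp\nu r\beta,\qquad\frac{\rho}{1-\rho}\asymp\frac b\beta\cdot\frac Yr .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
With $H$ as in the proof of Lemma~\ref{lem:field}, the orders $\ge4$ contribute $(1-a)^2E_{\ge4}-(1-a)\sum_{j\le r}H(\ve_j)+\frac12\tE H(\vw_t)$ to the loss. Since $0\le H(\vw)\lesssim M|\vw|^2$, we get for $t<t_\gamma$
\[
 \tL_t=(1-s)^2E_0+(1-b)^2E_2+E_{\ge4}+O(1).
\]
For $t\le\delta_\tau\tau_0=o(1/r)$ we have $s\lesssim1/r$, which gives the first case.

Before $t_\gamma$, \eqref{eq:lv} gives $\dot s=2s[h+2c_2b(1-b)/s+O(1/r)]$. For $t\le t_2-\log r$ we have $b/s=o(1)$. For $t\ge t_2+\log r$ we have $\beta=o(1)$, so $b=1-\theta+o(1)$. The middle term is then $2c_2\theta+o(1)$, which cancels the increase in $\lambda_t$. In both ranges,
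\[
 \dot s=4c_0rs\,(1-\theta+o(1/r)-s).
\]
By \eqref{eq:logistic}, $s=1-\theta+o(1/r)$ on $[\tau_0,t_2-\log r]$ and on $[\tau_2,t_\gamma)$. As $\theta^2=\eta$, the other two cases follow.

On $[t_\gamma,t_\lambda]$, \eqref{eq:lv} gives $\ddt\log\frac{b+\beta}{a}\le-4c_{\ge4}(1-a)+O(1/r)\le-c_{\ge4}\theta$. The ratio starts below $r$, so at $t_\lambda$ it is at most $\epsilon:=re^{-c_{\ge4}\theta\log^3r}$, and $a(t_\lambda)\asymp1$. By Lemma~\ref{lem:field}(c) the ratio stays $O(\epsilon)$ for one more unit of time. During that time $\lambda_t=0$, so \eqref{eq:kernel} gives
\[
 \dot a=4(c_0r+c_2+c_{\ge4})\,a\,(1+O(\epsilon)-a).
\]
By \eqref{eq:logistic}, $a(\tau_4)=1+O(\epsilon)$. Hence $\|\tf_{\tau_4}-f_*\|\lesssim r(|1-a|+b+\beta)\lesssim r\epsilon$.
\end{proof}

\section{Learning the target directions}

\begin{proof}[Proof of Lemma~\ref{lem:escape}]
We first consider $t<t_\gamma$, where $a=0$. By \eqref{eq:small} and \eqref{eq:sizes}, the small coordinates and $\vw_{>r}$ together have squared norm $O(r)$. This proves (c). Small coordinates also have $\bw_j^2\lesssim\ell/r=\omega^{-2}$. So for (a) and (d) we may assume that $\vg$ has a large coordinate $j$.

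\emph{The Riccati equation.}
By \eqref{eq:y} and \eqref{eq:small}, $Y-y_j$ has derivative $O(1)$. The horizon is $O(r/\ell)$, so admissibility and $\omega\le\ell$ give $Y-y_j=r(1+O(1/\omega))$. Put $z=r/y_j$, which starts above $\omega$. Until $z$ first equals $\omega$, we have $Y=r(1+O(1/\omega))$ and $\bw_j^2\lesssim1/\omega$. Since $y_j\gtrsim\ell\ge\omega$, equation \eqref{eq:y} becomes
\[
 \dot z=-8c_4\rho\,(1+O(1/\omega))+O(1/y_j)=-8c_4\rho+O(1/\omega).
\]
By \eqref{eq:sizes} and $\ddt\log(b/\beta)\asymp1$, we have $|\rho-\mathbf 1_{t\ge t_2}|\lesssim e^{-\Omega(|t-t_2|)}$ during this period. Integrating over a time $O(\omega^2)$ gives
\[
 z(t)=r/g_j^2-8c_4\max(t-t_2,0)+O(\omega).
\]
By \eqref{eq:scales}, $r/(2\ell+O(\log r))=8c_4T_*+O(\omega^2\log r/\ell)=8c_4T_*+O(\omega)$. So $z$ cannot reach $\omega$ before $t_4-O(\omega)$, which proves (a). For a leader, it reaches $\omega$ at time $t_4+O(\omega)$.

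\emph{Growth of a leader.}
From then on $\rho\asymp1$ by \eqref{eq:sizes}, so \eqref{eq:y} gives $\dot y_j\gtrsim y_j^2/(y_j+r)$. After a further time $O(\omega)$ we have $y_j\ge r$, and thus $\bw_j^2\asymp1$ until $t_\gamma$. At all times before $t_\gamma$, \eqref{eq:small} and termwise comparison give $\chi(\bw_j^2)-N\ge2c_4\bw_j^2-O(1/r)$. Hence
\[
 \ddt\log(\nu y_j)\ge4c_4\bw_j^2-O(1/r),
\]
and $\log(\nu y_j)\gtrsim\omega\sqrt{\log r}$ at $t_\gamma$. Since $b(t_\gamma)\asymp1$, \eqref{eq:sizes} proves (d).

\emph{Norms.}
By (a), $\int_0^{t_\gamma}p\lesssim\omega\sqrt{\log r}=o(\log d)$. Therefore $d^{-o(1)}\le\nu\le1$ and $r\lesssim Y\le d^{o(1)}$ on $[0,t_\gamma]$. There $|\vw|^2\asymp\nu(bY+r\beta)$ and $1/r\lesssim b+\beta\le1$, which gives (b) up to $t_\gamma$. For the remaining time $O(\log^3r)$, we have $s\asymp1$, and $\log(|\vw|^2/s)$ has derivative $O(1)$ by Lemma~\ref{lem:field}(c).
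\end{proof}

\section{Optional last stage: local convergence}\label{app:local}

Let $\sigma=|\cdot|$. For $r$ orthonormal teacher neurons, the Gradient Lower Bound theorem of \cite{ZGJ21} says the following. There is $\eps_0=1/\mathrm{poly}(r)$ such that, for any $m\ge r$ and any network $\sum_{i\le m}|\vw_i'|\,|\vw_i'\cdot\vx|$ with population loss $\cL\le\eps_0$, we have $\|\nabla_{\mW'}\cL\|_F\gtrsim\cL/\sqrt r$.

With $\vw_i'=\vw_i/\sqrt m$, this reads $G:=\sqrt m\,\|\nabla_{\mW}\cL\|_F\gtrsim\cL/\sqrt r$. We know that $\cL_{\tau_4}\le e^{-\log^2r}<\eps_0$. While $\cL\le1$, the zeroth order of the loss shows that the total mass is at most $2r$. After $\tau_4$ we have $\lambda_t=0$ and $\gamma_{t,i}=1$, so Lemma~\ref{lem:samples} and Cauchy--Schwarz give
\[
 \dot\cL\le-G^2+CG\sqrt{r^3d\log d/n}.
\]
Take the constant in the bound on $n$ large. Then $\dot\cL\le-G^2/2\le-\Omega(\cL^2/r)$ whenever $\eps\le\cL\le\min(\eps_0,1)$. So the loss reaches $\eps$ by time $\tau_4+O(r/\eps)=O(r/\eps)$.\qed

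\section{Coupling the reference flow with the finite-width network}

We first bound the error due to finite width, then prove the stability inequality, and then apply it on both sides of $[t_\gamma,t_+]$. Recall that $\zeta=d^{-1-c/3}$.

\begin{lemma}[Finite width]\label{lem:width}
With probability $1-O(r^{-2})$, for all $t\le\tau_4$ and every set $S$ of neurons that contains all typical ones,
$\|\frac1m\sum_{i\in S}\phi_{\vw_t(\vg_i)}-\tE\phi_{\vw_t}\|\le\zeta$.
\end{lemma}

\begin{proof}
Let $Z_t=\frac1m\sum_i\mathbf 1\{\vg_i\text{ typical}\}(\phi_{\vw_t(\vg_i)}-\tE\phi_{\vw_t})$. The reference flow is deterministic, so the summands are independent and centered in $L^2$. We have $|\dot\vw_t|\lesssim r|\vw_t|$. By Lemma~\ref{lem:escape}(b), the summands and their time derivatives therefore have norm at most $d^{o(1)}$. Hence
\[
 \E\sup_{t\le\tau_4}\|Z_t\|\le\E\|Z_0\|+\int_0^{\tau_4}\E\|\dot Z_t\|\,\mathrm dt\le d^{o(1)}m^{-1/2}.
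\]
By Lemma~\ref{lem:init}, the other neurons add at most $d^{o(1)}m^{-1/2}$. Since $m^{-1/2}\le d^{-1/6}\zeta$, Markov's inequality finishes the proof.
\end{proof}

From now on assume the events of Lemmas~\ref{lem:samples}, \ref{lem:init} and~\ref{lem:width}, and put $R=f_{\mW(t)}-\tf_t$.

\begin{lemma}[Stability]\label{lem:stab}
On an interval where all $\gamma_{t,i}=1$, let $\tvw_1,\dots,\tvw_m$ solve $\dot\vw=\nabla\Psi_t(\vw)$ and satisfy $\|\frac1m\sum_i\phi_{\tvw_i}-\tf_t\|\le\zeta$. Put $\vd_i=\vw_i-\tvw_i$ and $\Delta^2=\frac1m\sum_i|\vd_i|^2$. Suppose that $\Delta\le r^{-2}$ and that $\nabla^2\Psi_t\preceq\Lambda(t)I$ on every segment $[\tvw_i,\vw_i]$. Then
\[
 \|R\|\le\zeta+C\sqrt r\,\Delta,\qquad
 \ddt\Delta^2\le2(\Lambda+1/r)\Delta^2+Cr^2\zeta^2,\qquad
 \ddt|\vd_i|\le\Lambda|\vd_i|+C(\zeta+\|R\|)|\vw_i| .
\]
\end{lemma}

\begin{proof}
The zeroth order shows that the $\tvw_i$ have total mass $rs+O(\zeta)$. So both networks have mass $O(r)$, and Lemma~\ref{lem:neuron}(a) gives the first bound. By Lemma~\ref{lem:samples},
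\[
 \dot\vd_i=\nabla\Psi_t(\vw_i)-\nabla\Psi_t(\tvw_i)-\ip{R}{\nabla\phi_{\vw_i}}+O(\zeta|\vw_i|),
\]
which gives the third. By Lemma~\ref{lem:neuron}(a) and H\"older's inequality, $\frac1m\sum_i\vd_i\cdot\nabla\phi_{\vw_i}=R+R'$ with $\|R'\|\le\zeta+Cr^{1/4}\Delta^{3/2}$. Since $-\ip{R}{R+R'}\le\|R'\|^2/4$, we get
\[
 \tfrac12\ddt\Delta^2\le\Lambda\Delta^2+\zeta^2+C\sqrt r\,\Delta^3+C\sqrt r\,\zeta\Delta .
\]
The last two terms sum to at most $\Delta^2/r+Cr^2\zeta^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
\emph{Step 1: before $t_\gamma$.}
Take $\tvw_i=\vw_t(\vg_i)$, so that $\vd_i(0)=0$. Argue up to the first time at which $\max_i|\vd_i|=d^{-c/4}$. By Lemma~\ref{lem:escape}(b), all directions on the segment $[\tvw_i,\vw_i]$ are within $d^{-c/5}$ of that of $\tvw_i$. We have $A\ge B$ and $M\lesssim1/r$. So by Lemmas~\ref{lem:field}(b) and~\ref{lem:escape}(a) we may take
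\[
 \Lambda=A+C/\omega+C\,\mathbf 1\{t\ge t_4-C\omega\}.
\]
By Lemma~\ref{lem:lv}, for $t'\le t<t_\gamma$,
\[
 \int_{t'}^t\Lambda\le\frac12\log\frac{b(t)}{b(t')}+O(\omega\sqrt{\log r})\le\Bigl(\frac12+o(1)\Bigr)\log d .
\]
Lemma~\ref{lem:stab} and Gr\"onwall's inequality give first $\Delta,\|R\|\le d^{1/2+o(1)}\zeta\le d^{-1/2}$, and then $|\vd_i|\le d^{1+o(1)}\zeta<d^{-c/4}$. By continuity these bounds hold up to $t_\gamma$.

\emph{Step 2: from $t_\gamma$ to $t_+$.}
By Step~1 and Lemma~\ref{lem:escape}(c), a heavy neuron $i$ is not typical, and $\bvw_i$ is within $C\sqrt re^{-\omega}$ of some $\ve_{(i)}\in\{\pm\ve_1,\dots,\pm\ve_r\}$. By Lemma~\ref{lem:escape}(d), all leaders are heavy. So there are exactly $r$ groups, one for each axis. Let $a_j(t)$ be their masses, which start below $d^{o(1)}m^{-1/2}$. Let $\varphi(t)=\max_{i\text{ heavy}}|\bvw_i-\ve_{(i)}|$.

While the total mass is at most $2r$, a neuron with step size $1$ has $|\dot\vw_i|\lesssim r|\vw_i|$. It thus moves by $O(r/m)|\vw_i|$ on this interval. With the stopping rule, this shows that $a_j\le2/r$ and that the total mass does stay below $2r$. It also shows that
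\[
 f^\circ:=\tE\phi_{\vw_{t_\gamma}}+\sum_{j\le r}a_j(t)\phi_{\ve_j}\qquad\text{satisfies}\qquad\|f_{\mW}-f^\circ\|\lesssim d^{-1/2}+\varphi .
\]
We have $b+\beta=1-\theta+O(1/r)$ at $t_\gamma$, and $\sum_ja_j\le2$. By Lemmas~\ref{lem:field}(b) and~\ref{lem:neuron}(b), it follows that $\ip{f_*-f^\circ}{\phi_{\vw}}=c_0\theta r|\vw|^2+U_t(\vw)$, where $U_t$ is $2$-homogeneous, even in each coordinate, and has Hessian $O(1)$. So a heavy neuron obeys
\[
 \dot\vw_i=-\lambda_t\vw_i+\gamma_{t,i}\bigl[2c_0\theta r\,\vw_i+\nabla U_t(\vw_i)+O(d^{-1/2}+\varphi)|\vw_i|\bigr].
\]
While $\gamma_{t,i}=m$ we have $\ddt\log|\vw_i|\gtrsim mr$. Each group therefore reaches mass $1/r$ within time $O(\ell/(mr))<1/m$. The tangential part of $\nabla U_t$ on the sphere is $O(1)$-Lipschitz and vanishes at $\ve_{(i)}$. Hence $\dot\varphi\le Cm(\varphi+d^{-1/2})$. As the interval has length $1/m$, we conclude that
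\[
 \varphi(t_+)\lesssim\sqrt re^{-\omega}+d^{-1/2},\qquad a_j(t_+)=\frac{1+O(r/m)}{r},\qquad a(t_+)=\frac{1+O(r/m)}{r}.
\]

\emph{Step 3: from $t_+$ to $\tau_4$.}
Keep $\tvw_i=\vw_t(\vg_i)$ for the neurons that are not heavy. For $i$ in the $j$th group take
\[
 \tvw_i(t)=|\vw_i(t_+)|\sqrt{a(t)/a_j(t_+)}\;\ve_{(i)} .
\]
These solve $\dot\vw=\nabla\Psi_t(\vw)$ by Lemma~\ref{lem:field}, and together they contribute exactly $af_*$. Lemma~\ref{lem:width} then gives $\|\frac1m\sum_i\phi_{\tvw_i}-\tf_t\|\le\zeta$. Reference trajectories also move by a relative amount $O(r/m)$ on $[t_\gamma,t_+]$. So Steps~1 and~2 give $\Delta(t_+)\lesssim d^{-1/2}+\varphi(t_+)$. This is less than $e^{-\omega/2}$, because $\log r\ll\omega\ll\log d$.

Now use the global bound $\Lambda=h+C$ of Lemma~\ref{lem:field}(b). By Lemma~\ref{lem:field}(c) and $s\asymp1$, for $t_+\le t'\le t\le\tau_4$,
\[
 \int_{t'}^t\Lambda=\frac12\log\frac{s(t)}{s(t')}+O(\log^3r)=o(\omega).
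\]
Lemma~\ref{lem:stab} gives $\Delta\le e^{-\omega/4}$ as long as $\Delta\le r^{-2}$, and hence on all of $[t_+,\tau_4]$. It follows that $\|R\|\le e^{-\omega/5}$ and $|\sqrt{a_j}-\sqrt a|\le\Delta=o(1)$.
\end{proof}

\end{document}
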